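# Unbiased Derandomization for Evolution Strategies with Recombination: Sharp Bounds on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mirrored sampling accelerates single-parent evolution strategies, but together with recombination it biases the step-size. We ask how much dependent sampling can gain without such a bias. We consider spherical functions in dimension $d\to\infty$, nonnegative rank-based weights, and rotation-invariant populations of standard normal vectors drawn afresh in each iteration. For a fixed population size $\lambda\ge4$, a sampler that is unbiased for the weights in use gains nothing over independent sampling with scale-invariant step-size, unless $\lambda-1$ of the weights are equal. A growing population does gain. Orthogonal sampling with a common radius is exactly unbiased for all weights, and with $\lambda=d$ it raises the normalized speed from the classical limit $1/4$ to $(\ln 2)/2$. Our main result is that this constant is optimal among samplers that are unbiased for all weights and whose lengths are independent of their directions. This holds for every population size, step-size rule and sequential selection rule. The independence assumption can be dropped if the step-size or the population is small. Within this class, we determine the optimal speed for every ratio $\lambda/d$.

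**Key-words:** evolution strategies, derandomization, step-size bias, recombination, lower bounds

## 1 Introduction

An evolution strategy (ES) with weighted recombination minimizes $f:\mathbb R^d\to\mathbb R$ by adding $\lambda$ normally distributed vectors to a parent $X_k$, ranking the resulting offspring, and moving to a weighted average of the best ones. On spherical functions, $\ln\|X_k\|$ typically decreases by $s/d$ per function evaluation. We call $s$ the *speed*. For independent samples, nonnegative weights and $d\to\infty$, the supremum of the speed over all fixed population sizes is $1/4$ [Arnold, 2006, Akimoto et al., 2020].

Auger, Brockhoff and Hansen [2010] showed that dependent samples can be faster than independent ones. With mirrored offspring and an early end of the iteration, their $(1,4)$-ES overtakes the $(1+1)$-ES, whose speed is $0.202$. The elitist variant reaches $0.235$ [Auger et al., 2011a]. They also met an obstacle. Under random selection, mirrored vectors cancel in the recombination, and step-size adaptation then shrinks the step-size although the ranking carries no information. They raised the same concern about the quasi-random samples of Teytaud and Gelly [2007]. They therefore kept a single parent and left two matters open: how best to remove the bias, and when to end an iteration if there are several parents.

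Later work removed the bias by changing the selection. Pairwise selection admits only one offspring of each mirrored pair, and with selective mirroring it reaches speed $0.390$ [Auger et al., 2011b]. Wang et al. [2019] combined it with orthogonal directions. These works do not determine what a better *sampler* could achieve with selection and step-size adaptation left as they are. Counting rankings, as in [Fournier and Teytaud, 2011], applies to dependent samples, but for $\lambda\approx d$ it only bounds the speed by $O(\ln d)$.

**Objectives of this paper.** We determine the limits of unbiased sampling on the sphere, for nonnegative weights and $d\to\infty$.

- At a fixed population size $\lambda\ge 4$, unbiasedness for the weights in use removes the entire gain, unless $\lambda-1$ weights are equal (Theorem 1). The single-parent case is one of these exceptions.
- With $\lambda=d$, a sampler that is unbiased for all weights has speed $(\ln2)/2\approx0.347$ (Theorem 2).
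- No sampler that is unbiased for all weights is faster, whatever rule ends the iteration, provided its lengths are independent of its directions, or the step-size or population is small (Theorem 3).

## 2 Unbiased Sampling and Sequential Selection

**Samplers.** A *sampler* is a random $d\times\lambda$ matrix $M=(N^1,\dots,N^\lambda)$ with standard normal columns such that $OM$ has the law of $M$ for every orthogonal matrix $O$. The columns need not be independent or jointly normal. We write $R_i=\|N^i\|$ for their *lengths* and $U^i=N^i/R_i$ for their *directions*.

**Recombination with sequential selection.** Iteration $k$ has three steps.

1. Depending arbitrarily on the past, choose a sampler of any finite size $\lambda$, a step-size $\sigma_k>0$, and for each $n\le\lambda$ weights $w^n_1\ge\dots\ge w^n_n\ge0$ with sum one.
2. Draw $M$ and evaluate the offspring $X_k+\sigma_kN^i$ in order. Stop after $\Lambda_k\in\{1,\dots,\lambda\}$ evaluations. The decision to stop after $n$ evaluations may depend on the past and on $N^1,\dots,N^n$.
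3. Rank the evaluated offspring, breaking ties by index. With $n=\Lambda_k$ and $i{:}n$ the index of the $i$-th best, set
$$X_{k+1}=X_k+\eta_k\sigma_k\sum_{i=1}^nw_i^nN^{i:n}.\tag{1}$$

The usual learning rate is $\eta_k=1$. In the lower bound, $\eta_k\ge0$ may be chosen last, for example by an exact line search at no cost. *Without sequential selection* means $\Lambda_k=\lambda$.

**Unbiasedness.** Selection is neutral if its outcome is independent of $M$. The recombined step should then have the law that it has under independent sampling. We distinguish two forms of this requirement.

- A sampler is *$w$-unbiased* if $\sum_iw_iN^{\pi(i)}\sim\mathcal N(0,\|w\|^2I)$ for an independent uniform permutation $\pi$.
- A sampler is *unbiased* if $Mv\sim\mathcal N(0,\|v\|^2I)$ for every fixed $v\in\mathbb R^\lambda$.

The second form says that no choice of weights and no neutral selection rule produces a bias. It suffices to require it for $v\ge0$. Indeed, the moments of $Mv$ are polynomials in $v$, and they determine the normal law.

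**Orthogonal sampling with a common radius.** Let $D=\max(d,\lambda)$. Let $V$ be the upper left $d\times\lambda$ block of a uniformly distributed orthogonal $D\times D$ matrix, and let $R\sim\chi_D$ be independent of it. The sampler
$$M=RV\tag{2}$$
is unbiased, because $R$ times a uniform unit vector of $\mathbb R^D$ is standard normal. For $\lambda\le d$, its columns are orthogonal and all have length $R$. Random frames with a common radius are classical in numerical integration [Genz and Monahan, 1998]. Orthogonal directions have been used in ESs by Choromanski et al. [2018] and Wang et al. [2019].

## 3 Convergence Rates on the Sphere and Lower Bounds

**Preliminaries.** Throughout, $f(x)$ is a strictly increasing function of $\|x\|$ and $X_0\ne0$. Let $T_k=\Lambda_0+\dots+\Lambda_{k-1}$. As in [Auger et al., 2010], a strategy has convergence rate $c_d$ if
$$\frac1{T_k}\ln\frac{\|X_k\|}{\|X_0\|}\to c_d\quad\text{almost surely}.$$
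Its speed is $-d\,c_d$. The step-size is *scale-invariant* if $\sigma_k=\sigma\|X_k\|$. If all other parameters are constant as well, the ratios $\|X_{k+1}\|/\|X_k\|$ are i.i.d. by rotation invariance. Without sequential selection, the law of large numbers then gives $c_d=\lambda^{-1}E\ln(\|X_1\|/\|X_0\|)$, provided the logarithm is integrable.

We write $\xi$ for a standard normal variable and $\xi_{1:n}\ge\dots\ge\xi_{n:n}$ for the order statistics of $n$ independent copies.

**Convergence rate for a fixed population size.** Here the weaker form of unbiasedness already excludes any gain.

**Theorem 1.** *Fix $\lambda\ge4$, $\sigma^*>0$, and weights $w$ of which no $\lambda-1$ are equal. In each dimension, take any $w$-unbiased sampler, $\sigma_k=\sigma^*\|X_k\|/d$, $\eta_k=1$ and no sequential selection. Then*
$$\lim_{d\to\infty}(-d\,c_d)=\frac1\lambda\Big(\sigma^*\sum_{i=1}^\lambda w_iE\xi_{i:\lambda}-\frac{\sigma^{*2}}2\|w\|^2\Big),$$
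*which is the speed under independent sampling.*

*Proof: see Section 5.1.*

Each permutation of the weights imposes one linear equation on the limiting inner products of the samples. Together, these equations force orthogonality.

**Convergence rate for orthogonal sampling with a common radius.** Define
$$\psi(\alpha)=\begin{cases}\dfrac1{2\alpha}\ln\dfrac2{2-\alpha},&0<\alpha\le1,\\[2ex]\dfrac1{2\alpha}\ln(1+\alpha),&\alpha\ge1.\end{cases}$$
This function increases from $\psi(0+)=1/4$ to $\psi(1)=(\ln2)/2$ and then decreases to zero.

**Theorem 2.** *Let $d\to\infty$ and $\lambda/d\to\alpha\in(0,\infty)$. Use the sampler (2) without sequential selection, weights proportional to $E[(\xi_{i:\lambda})_+]$, the step-size $\sigma_k=\sigma\|X_k\|$ and a constant learning rate $\eta$ with*
$$\eta\sigma=\sqrt{2/\pi}\,\frac{\lambda}{D+d}.$$
*If $\lambda\le d$, take $\eta=1$. If $\lambda>d$, take $\sigma$ sufficiently small, depending on $d$ and $\lambda$. Then $-d\,c_d\to\psi(\alpha)$.*

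*Proof: see Section 5.2.*

For $\lambda=d$, each iteration asymptotically halves $\|X_k\|^2$. The speed exceeds $1/4$ by the factor $2\ln2\approx1.39$.

**Lower bound for unbiased samplers.** Our main result concerns all strategies of Section 2.

**Theorem 3.** *There is a sequence $\varepsilon_d\to0$ such that the following holds for all large $d$. Suppose that in every iteration the sampler is unbiased and at least one of these conditions holds:*

- *(a) the lengths $(R_i)_i$ are independent of the directions $(U^i)_i$;*
- *(b) $\sigma_k\le d^{-3/5}\|X_k\|$;*
- *(c) $\lambda\le d/(\ln d)^6$.*

*Then, almost surely,*
$$\liminf_{k\to\infty}\frac1{T_k}\ln\frac{\|X_k\|}{\|X_0\|}\ \ge\ -\frac1d\Big(\frac{\ln2}2+\varepsilon_d\Big).\tag{3}$$
*More precisely, $(\ln2)/2$ may be replaced by any constant $\psi^*$ such that $\psi(\Lambda_k/d)\le\psi^*$ for all $k$.*

*Proof: see Section 5.3.*

**Where does the constant come from?** With many offspring, the weight of each is close to a function of its component towards the optimum. Only the linear part of this function produces progress. Because the function is nonnegative, the linear part carries at most half of its second moment. A well-spread population can remove the error caused by the linear part, and orthogonal sampling with $\lambda=d$ does so completely. Cancelling the other half would require strongly correlated offspring, such as mirrored pairs, or an unusually short weighted sample mean. Unbiasedness excludes both.

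**Link between the rates and the lower bound.** The strategies of Theorem 2 satisfy (a) if $\lambda\le d$ and (b) if $\lambda>d$. Hence $\psi(\alpha)$ is the optimal limiting speed in the class of Theorem 3 for every ratio $\alpha$. No sequential selection rule improves on the maximum $(\ln2)/2$. If (c) always holds, the bound is $1/4+o(1)$.

Two cases remain unsettled. If (a), (b) and (c) all fail, the lengths might pass information about the directions to the ranking, and our proof does not apply. We also do not claim (3) for growing populations that are only $w$-unbiased.

## 4 Application to the CMA-ES Algorithm

**Removing the bias in the sampler.** Cumulative step-size adaptation sees the samples only through the recombined step. With a $w$-unbiased sampler and random ranking, the step-size therefore evolves exactly as under independent sampling.

Auger et al. [2010] exhibited the bias in the $(5/5_w,10)$-CMA-ES, whose weights satisfy the assumption of Theorem 1. Thus every sampler that exactly removes this bias has, in the setting of that theorem, the limiting speed of independent sampling. The single-parent weights $(1,0,\dots,0)$ violate the assumption, which is why mirroring can be both useful and $w$-unbiased for them.

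**Orthogonal sampling with independent lengths.** With orthogonal directions and independent $\chi_d$ lengths, $\|Mw\|^2$ has variance $2d\sum_iw_i^4$ instead of $2d\|w\|^4$. A common radius removes this discrepancy. Theorem 3 nevertheless covers this sampler too. Its proof uses unbiasedness only through the tail bound (8) below, which by Jensen's inequality for exponential moments also holds for convex combinations of $\chi_d^2$ variables.

**Removing the bias in the selection.** A simple example shows that unbiasedness cannot be dropped from Theorem 3.

**Theorem 4.** *Take the $d$ vectors of (2) with $\lambda=d$ together with their negatives, and no sequential selection. Give the best $d$ offspring weights proportional to the expected order statistics of $d$ copies of $|\xi|$, and give the others weight zero. With $\sigma_k=\sqrt{2/\pi}\,\|X_k\|$ and $\eta_k=1$, the speed tends to infinity with $d$.*

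*Proof: see Section 5.4.*

On the sphere, this strategy selects one offspring from each pair. Pairwise selection therefore leaves its trajectory unchanged, while making its step exactly normal under neutral selection. Removing the bias in the selection can thus be faster, by an unbounded factor, than every strategy in Theorem 3.

These statements concern idealized step-sizes and no covariance adaptation. We make no claim about the measured performance of the complete CMA-ES.

## 5 Appendix

To study one iteration, we condition on the past and rescale so that $\|X_k\|=1$. Put $e=-X_k$ and write $\sigma$ for the rescaled step-size. The offspring are ranked by decreasing
$$y_i=\langle N^i,e\rangle-\tfrac\sigma2(R_i^2-d).\tag{4}$$
Let $\theta_n$ be the angle between $e$ and $\sum_iw^n_iN^{i:n}$, with $\theta_n=\pi/2$ if the sum vanishes. Put
$$\Delta_n=-\tfrac12\ln\big(1-(\cos\theta_n)_+^2\big).$$
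For every $\eta_k\ge0$ we have $\ln(\|X_k\|/\|X_{k+1}\|)\le\Delta_{\Lambda_k}$. The $\Delta_n$ depend only on $M^TM$ and $M^Te$. When estimating their distribution, we may therefore take $e$ uniform on the sphere and independent of $M$.

### 5.1 Proof of Theorem 1

*Proof.* Let $G=M^TM/d$, and let $w_\pi$ denote $w$ permuted by $\pi$. Since the columns are standard normal, $G_{ii}\to1$ in probability. Since there are finitely many permutations, $w$-unbiasedness gives $w_\pi^TGw_\pi\to\|w\|^2$ in probability for every $\pi$. The linear map in Lemma 1 is injective and does not depend on $d$. Hence $G\to I$ in probability.

Given $G$, rotation invariance shows that $M^Te$ is distributed as $\sqrt d\,G^{1/2}$ times the first $\lambda$ coordinates of a uniform unit vector. So $M^Te$ converges in law to a standard normal vector, which almost surely has no ties. By (4) and the continuous mapping theorem,
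$$-d\ln\|X_{k+1}\|\ \to\ \sigma^*\sum_iw_i\xi_{i:\lambda}-\tfrac12\sigma^{*2}\|w\|^2\quad\text{in law}.$$

It remains to prove uniform integrability. For uniform $\pi$, the variable $x=\|e-\sigma Mw_\pi\|^2$ has the law of $\|e-\sigma\|w\|N^1\|^2$. Thus $E|x-1|^4=O(d^{-4})$. Also $Ex^{-1}\le1$ for $d\ge4$, because $\|\cdot\|^{-2}$ is superharmonic. The inequality $|\ln x|\le|x-1|/\sqrt x$ and Hölder's inequality give
$$E|\ln x|^{4/3}\le(E|x-1|^4)^{1/3}(Ex^{-1})^{2/3}=O(d^{-4/3}).$$
For the selected permutation, this moment is at most $\lambda!$ times as large. The expectations therefore converge. $\square$

**Lemma 1.** *Let $w$ be as in Theorem 1. If $A$ is symmetric with zero diagonal and $w_\pi^TAw_\pi=0$ for all $\pi$, then $A=0$.*

*Proof.* By assumption, $w_1>w_{\lambda-1}$ and $w_2>w_\lambda$. Place the first pair of weights at positions $i,j$ and the second pair at two other positions $k,l$. The alternating sum over the swaps within each pair gives
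$$(w_1-w_{\lambda-1})(w_2-w_\lambda)(A_{ik}-A_{jk}-A_{il}+A_{jl})=0.$$
So $A_{ik}-A_{jk}$ has the same value $\delta_{ij}$ for all $k\notin\{i,j\}$. Swapping only the first pair now gives
$$(w_1-w_{\lambda-1})(1-w_1-w_{\lambda-1})\,\delta_{ij}=0.$$
The middle factor is at least $w_2>0$, so $\delta_{ij}=0$. By symmetry, all off-diagonal entries of $A$ are equal. They vanish because $\sum_{i\ne j}w_iw_j>0$. $\square$

### 5.2 Proof of Theorem 2

*Proof.* Put $\omega_i=E[(\xi_{i:\lambda})_+]$ and $t=2/(D+d)$. Since $\sum_i\omega_i=\lambda/\sqrt{2\pi}$, we have $\|X_{k+1}\|=\|e-tMa\|$, where $a$ is $\omega$ permuted according to the ranking. The absolute logarithm of this norm is at most $\sum_\pi|\ln\|e-tM\omega_\pi\||$, which is integrable because each $M\omega_\pi$ is normal.

If $\lambda\le d$, the lengths are equal and the ranking is by $\langle N^i,e\rangle$. If $\lambda>d$, the ranking tends to this one as $\sigma\to0$ with $\eta\sigma$ fixed. By dominated convergence, it suffices to treat this ranking.

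Embed $\mathbb R^d$ and $\mathbb R^\lambda$ in $\mathbb R^D$, and let $O$ be the orthogonal matrix behind (2). Write $u=O^Te=g/\|g\|$, with $g$ standard normal in $\mathbb R^D$. The ranking is then by $g_1,\dots,g_\lambda$. Given $u$, the component of $Oa$ orthogonal to $e$ is uniformly oriented in $e^\perp$. Therefore
$$\|X_{k+1}\|^2=\big(1-tR\langle a,u\rangle\big)^2+t^2R^2\beta\,\big(\|a\|^2-\langle a,u\rangle^2\big),\tag{5}$$
where $\beta\sim\mathrm{Beta}(\frac{d-1}2,\frac{D-d}2)$, and $\beta=1$ if $D=d$.

Let $g^+=((g_i)_+)_{i\le\lambda}$. Lemma 2 gives $E\|a-g^+\|^2=O(\ln d)$. By the Markov and Chebyshev inequalities, the following hold outside an event of probability $O(d^{-1/3})$:

- $\|a-g^+\|^2\le\sqrt d$;
- $R^2/D$, $\|g\|^2/D$, $2\|g^+\|^2/\lambda$ and $\beta D/d$ are all $1+O(d^{-1/4})$.

In that case, (5) equals
$$\Big(1-\frac{t\lambda}2\Big)^2+t^2d\Big(\frac\lambda2-\frac{\lambda^2}{4D}\Big)+o(1).$$
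The limit is $1-\alpha/2$ for $\alpha\le1$ and $1/(1+\alpha)$ for $\alpha\ge1$. In both cases it equals $\exp(-2\alpha\psi(\alpha))$.

Finally, $-\Delta_\lambda\le\ln\|X_{k+1}\|\le tR\|\omega\|$, and $\|\omega\|^2\le\lambda/2$. By Lemma 3, the $L^2$ norm of $\ln\|X_{k+1}\|$ is $O(\ln d)$. The exceptional event thus contributes $o(1)$ to the expectation, and $E\ln\|X_{k+1}\|\to-\alpha\psi(\alpha)$. $\square$

**Lemma 2.** *The variances of the order statistics of $n$ independent copies of $\xi_+$, or of $|\xi|$, sum to at most $\frac\pi2(1+\ln n)$.*

*Proof.* The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$. Both variables are therefore nondecreasing $\sqrt{\pi/2}$-Lipschitz functions of a standard exponential variable. The $i$-th largest of $n$ exponential variables has variance $\sum_{j=i}^nj^{-2}$, and these variances sum to $\sum_{j\le n}1/j$. $\square$

The next lemma uses the counting argument of Fournier and Teytaud [2011].

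**Lemma 3.** *For $d\ge4$, any sampler and any $\sigma\ge0$ in (4), the variable $Y=\max_n(\Delta_n-4\ln(nd))_+$ satisfies $\Pr(Y>t)\le2d^{-12}e^{-t}$ for all $t\ge0$.*

*Proof.* Fix $M$ and let $e$ be uniform. The ranking of $n$ offspring is constant on each cell of an arrangement of at most $\binom n2$ hyperplanes. There are at most $(\binom n2+1)^d\le n^{2d}$ cells.

The squared distance from $e$ to a fixed line through the origin has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. The distance is therefore at most $s$ with probability at most $s^{d-1}$. Hence
$$\Pr(\Delta_n>4\ln(nd)+t)\le n^{2d}(nd)^{-4(d-1)}e^{-t}\le n^{-4}d^{-12}e^{-t}.$$
Summing over $n$ proves the claim. $\square$

### 5.3 Proof of Theorem 3

Put $L=\ln d$, $n_0=\lfloor d/L^6\rfloor$ and $n_1=\lfloor dL^2\rfloor$. The letters $c,C$ denote positive absolute constants, and $\tilde O(x)$ means $O(L^Cx)$. An event is *likely* if its complement has probability at most $C\exp(-cL^2)$. An intersection of polynomially many likely events is likely. All estimates are uniform in the sampler, the weights and the step-size.

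*Proof.* Consider one iteration and write $\Lambda=\Lambda_k$. Let $\mathcal G$ be the likely event on which the conclusions of Lemmas 5 and 7 hold for all $n$ in their ranges. Under (c), Lemma 7 is not needed. Take the process $S$ of Lemma 5 and a deterministic $\varepsilon\to0$ that decreases slowly enough. We claim that
$$d\Delta_\Lambda\le\big(\psi(\Lambda/d)+3\varepsilon\big)\Lambda+Z,\tag{6}$$
where
$$Z=(\tfrac12+\varepsilon)S_{\Lambda\wedge n_0}+d^2\,1_{\mathcal G^c}+dY.\tag{7}$$
There are four cases.

- On $\mathcal G$ with $\Lambda\le n_0$, use Lemma 5 and the fact that $\psi\ge1/4$ on $(0,1]$.
- On $\mathcal G$ with $n_0<\Lambda\le n_1$, use Lemma 7 and $S_{n_0}\ge-\varepsilon\Lambda$.
- If $\Lambda>n_1$, then $d\Delta_\Lambda\le4d\ln(\Lambda d)+dY\le\varepsilon\Lambda+dY$. The first two terms of (7) sum to at least $-\varepsilon\Lambda$, both on and off $\mathcal G$.
- Off $\mathcal G$ with $\Lambda\le n_1$, use $d\Delta_\Lambda\le4d\ln(n_1d)+dY\le d^2-d+dY$ and $|S|\le d$.

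By Lemmas 3 and 5, $EZ\le\varepsilon$, and $EZ^2$ is bounded by a constant that depends only on $d$. These bounds hold conditionally on the past in every iteration. Summing (6) and applying the strong law for martingale differences with bounded variances gives, almost surely,
$$d\ln\frac{\|X_0\|}{\|X_k\|}\le(\psi^*+3\varepsilon)T_k+\varepsilon k+o(k).$$
Since $T_k\ge k$, the theorem follows with $\varepsilon_d=4\varepsilon$. $\square$

The next lemma is the only place where unbiasedness enters. It is the net argument used for restricted isometries [Baraniuk et al., 2008].

**Lemma 4.** *Let $M$ be unbiased, $n\le\lambda\wedge n_1$, $U=(U^1,\dots,U^n)$ and $K=U^TU$. The following events are likely:*

1. *$|R_i/\sqrt d-1|\le CL/\sqrt d$ for all $i\le n$, and $|K_{ij}|\le CL/\sqrt d$ for all $i\ne j$;*
2. *$\|K\|\le CL^2$, and $\|K-I\|\le CL^{-3}$ if $n\le n_0$;*
3. *$\|Uv\|^2\ge\frac12\|v\|^2$ for all $v$ with at most $n_0$ nonzero entries;*
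4. *for any one fixed $v$, $|v^T(K-I)v|=\tilde O(d^{-1/2})\|v\|^2$.*

*Under (a), the vector in item 4 may be a function of the lengths.*

*Proof.* For a fixed unit vector $v$, the Chernoff bound for $\chi^2_d$ gives
$$\Pr\Big(\big|\|Mv\|^2/d-1\big|>C\big(\sqrt{t/d}+t/d\big)\Big)\le2e^{-t}.\tag{8}$$
The unit sphere of a fixed $\nu$-dimensional subspace has a $1/4$-net of at most $9^\nu$ points. The norm of a quadratic form is at most twice its largest absolute value on the net [Vershynin, 2018, Chapter 4]. With probability at least $1-2e^{-t}$, all unit vectors of the subspace therefore satisfy
$$\big|\|Mv\|^2/d-1\big|\le C\big(\sqrt{(\nu+t)/d}+(\nu+t)/d\big).$$

Take $t=L^2$ and coordinate subspaces of dimensions $1$, $2$ and $n$. After normalizing the columns, this gives items 1 and 2. For item 3, take $t=2n_0L$ and a union bound over at most $n_1^{n_0}$ supports. Item 4 follows from (8) and
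$$\|Uv-Mv/\sqrt d\|\le\|U\|\,\max_{i\le n}|1-R_i/\sqrt d|\,\|v\|,$$
where $v$ is padded with zeros. Item 4 concerns only $U$, so under (a) we may condition on the lengths. $\square$

**Lemma 5.** *Let $M$ be unbiased. There is a process $(S_n)_{n\le\lambda\wedge n_0}$ with $|S_n|\le d$ and $ES_{\Lambda\wedge n_0}\le0$ that has the following property. If $\varepsilon\to0$ slowly enough, it is likely that*
$$d\Delta_n\le(\tfrac14+3\varepsilon)n+(\tfrac12+\varepsilon)S_n\quad\text{for all }n\le\lambda\wedge n_0,$$
*and that $S_{n_0}\ge-\varepsilon n_0$ if $\lambda\ge n_0$.*

*Proof.* Keep $e$ fixed. Factor the first $\lambda\wedge n_0$ columns of $M$ as $QT$, where $Q$ has orthonormal columns $Q^i$ and $T$ is upper triangular with nonnegative diagonal. Multiplying $M$ by an independent uniform orthogonal matrix does not change its law. We may therefore assume that $Q$ is uniform and independent of $T$.

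Let $\mathcal F_n$ be generated by $T,Q^1,\dots,Q^n$. It determines $N^1,\dots,N^n$, so $\Lambda\wedge n_0$ is a stopping time for it. Put $\zeta_i=\sqrt d\,\langle Q^i,e\rangle$. Given $\mathcal F_{i-1}$, the vector $Q^i$ is uniform on the unit sphere of a subspace of dimension $d-i+1$. Hence
$$E[(\zeta_i)_+^2\mid\mathcal F_{i-1}]\le\gamma:=\frac d{2(d-n_0)}.$$
Thus $S_n=\sum_{i\le n}((\zeta_i)_+^2-\gamma)$ is a supermartingale with $|S_n|\le d$. Optional stopping gives $ES_{\Lambda\wedge n_0}\le0$.

The $\zeta_i$ are jointly distributed as $\sqrt d\,g_i/\|g\|$ with $g$ standard normal. It is therefore likely that all $|\zeta_i|\le L$ and, if $\lambda\ge n_0$, that $S_{n_0}\ge-\varepsilon n_0$.

Write $U^i=\tau_iQ^i+V^i$ with $V^i\perp Q^i$ and $0\le\tau_i\le1$. By Lemma 4(2), it is likely that $\|V^i\|^2=1-\tau_i^2\le CL^{-3}$. Given $T$, the vector $V^i$ is uniformly oriented. It is therefore likely that
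$$x_i:=\sqrt d\,\langle U^i,e\rangle\le(\zeta_i)_++CL^{-1/2}\quad\text{for all }i.$$
The recombined step is $Uv$ for some $v\ge0$. Lemma 4(2) and the Cauchy–Schwarz inequality give
$$d(\cos\theta_n)_+^2=\frac{(v^Tx)_+^2}{\|Uv\|^2}\le(1+o(1))\sum_{i\le n}(x_i)_+^2\le(1+o(1))\sum_{i\le n}(\zeta_i)_+^2+o(1)\,n.$$
The right side is $O(n_0L^2)=o(d)$. Consequently
$$d\Delta_n\le(\tfrac12+\varepsilon)\sum_{i\le n}(\zeta_i)_+^2+\varepsilon n.$$
Since $\gamma\le\frac12+\varepsilon$, the claim follows. $\square$

**Lemma 6.** *Let $z\sim\mathcal N(0,K)$, where $K$ has unit diagonal and $\|K\|\le\kappa$. Suppose that $Ef_j(\xi)=0$, $|f_j|\le b$ and $\sum_jEf_j(\xi)^2\le V$. Then*
$$\Pr\Big(\Big|\sum_jf_j(z_j)\Big|>2\sqrt{\kappa Vt}+2\kappa bt\Big)\le2e^{-t}.$$

*Proof.* Under these assumptions on $K$, Theorem 1(i) of Chen et al. [2015] states that
$$E\prod_jF_j(z_j)\le\prod_j\big(EF_j(\xi)^\kappa\big)^{1/\kappa}$$
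for all measurable $F_j\ge0$. Take $F_j=\exp(sf_j)$ with $|s|\le1/(\kappa b)$. Since $\exp(x)\le1+x+x^2$ on $[-1,1]$, we get $E\exp(s\sum_jf_j(z_j))\le\exp(\kappa s^2V)$. Now apply Markov's inequality with $|s|=\min(\sqrt{t/(\kappa V)},1/(\kappa b))$. $\square$

**Lemma 7.** *Let $M$ be unbiased and assume (a) or (b). For $n_0<n\le\lambda\wedge n_1$, it is likely that $d\Delta_n\le(\psi(n/d)+o(1))\,n$.*

*Proof.* Note that $n$ and $d$ agree up to powers of $L$. Rescale $w=w^n$ so that $\|w\|^2=n$. Let $r_i$ be the rank of offspring $i$, and put $a_i=w_{r_i}$. Take $e=g/\|g\|$ with $g$ standard normal and independent of $M$, and put $z=U^Tg$. Given $M$, we have $z\sim\mathcal N(0,K)$.

We work on the likely events of Lemma 4 and on the likely event that $|\|g\|-\sqrt d|\le L$ and $\|z\|_\infty\le L$. Every further estimate below also holds on a likely event.

*Step 1: predicting the ranks.* Put $s_i=\sigma(R_i^2-d)/2$ if (a) holds, and $s_i=0$ otherwise. In both cases, (4) gives
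$$|y_i-(z_i-s_i)|\le\delta\quad\text{for some deterministic }0<\delta=\tilde O(d^{-1/10}).$$
Treating the $s_j$ as fixed, define
$$F(t)=\sum_j\Pr(\xi-s_j>t),\qquad\hat F(t)=\#\{j:z_j-s_j>t\}.$$
The function $F$ decreases from $n$ to $0$ and is $n$-Lipschitz. Apply Lemma 6, conditionally on $M$, at the $n-1$ points where $F$ is an integer. By monotonicity, $\sup|\hat F-F|=\tilde O(\sqrt d)$. Moreover,
$$\hat F(z_i-s_i+2\delta)\le r_i\le\hat F(z_i-s_i-3\delta).$$
It follows that
$$|r_i-F(z_i-s_i)|\le\ell:=\lceil nd^{-1/20}\rceil\quad\text{for all }i.\tag{9}$$

*Step 2: smoothing the weights.* Extend the weights by $w(r)=w_{\lceil r\rceil}$, with value zero for $r>n$. Define
$$W(r)=\frac1\ell\int_{r+\ell}^{r+2\ell}w(x)\,dx,\qquad\varphi_i(t)=W(F(t-s_i)),\qquad p_i=\varphi_i(z_i).$$
Each $\varphi_i$ is nonnegative and nondecreasing. It is bounded by $w_\ell\le\sqrt{n/\ell}\le d^{1/40}$, and its Lipschitz constant is at most $nw_\ell/\ell\le d^{3/40}$. The substitution $r=F(t)$ gives
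$$P:=\sum_iE\varphi_i(\xi)^2=\int_0^nW(r)^2\,dr\le n,$$
where the expectation is over $\xi$ only.

By (9), $w(r_i+3\ell)\le p_i\le a_i$. The remainder $h=a-p$ is thus nonnegative, and telescoping gives
$$\|h\|_1\le\sum_{r\le3\ell}w_r\le\sqrt{3\ell n}=\tilde O(d^{39/40}).\tag{10}$$

Put $m_i=E\varphi_i(\xi)$. The vector $m$ is a function of the lengths under (a), and is deterministic otherwise. Hence Lemma 4(4) applies to $m$. If $m\neq0$, it also applies to $m/\|m\|$ plus or minus any coordinate vector. Using $\|m\|^2\le n$ and polarization, we obtain
$$\|Um\|^2\ge\|m\|^2-\tilde O(\sqrt d),\qquad\|(K-I)m\|_\infty=\tilde O(1).\tag{11}$$

*Step 3: the smooth part.* We treat the Hermite degrees separately, in the spirit of the analysis of kernel matrices by El Karoui [2010]. Let $\beta_{q,i}$ be the coefficient of degree $q$ of $\varphi_i$ in the orthonormal Hermite basis. Then $\beta_0=m$ and $\sum_q\|\beta_q\|^2=P$. Mehler's formula gives
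$$E\big[\|Up\|^2\mid M\big]=\sum_{q\ge0}\sum_{i,j}\beta_{q,i}\beta_{q,j}K_{ij}^{q+1}.\tag{12}$$

Write $b=\beta_1$ and $B=\sum_ib_i=E[p^Tz\mid M]$. Since $\varphi_i$ is nondecreasing and nonnegative,
$$0\le b_i\le E[\xi_+\varphi_i(\xi)]\le\big(\tfrac12E\varphi_i(\xi)^2\big)^{1/2}.$$
Therefore
$$B^2/n\le\|b\|^2\le P/2.\tag{13}$$

We now bound the terms of (12) from below.

- The term $q=0$ is $\|Um\|^2$, which is covered by (11).
- The term $q=1$ is the squared Frobenius norm of $\sum_ib_iU^i(U^i)^T$. This matrix has trace $B$ and rank at most $n\wedge d$, so the term is at least $B^2/(n\wedge d)$.
- For $q\ge2$, the matrix $(K_{ij}^{q+1})$ differs from $I$ in norm by at most $n\max_{i\ne j}|K_{ij}|^3=\tilde O(d^{-1/2})$.

By (13), $\sum_{q\ne1}\|\beta_q\|^2\ge P/2$. Hence (12) is at least $B^2/(n\wedge d)+P/2-\tilde O(\sqrt d)$.

As functions of $g$, the norms $\|p\|$, $\|Up\|$, $\|g\|$ and $\|g-Up\|$ are $\tilde O(d^{3/40})$-Lipschitz, and their second moments are $\tilde O(d)$. By Gaussian concentration, their squares lie within $\tilde O(d^{23/40})$ of their conditional means. By polarization, so does $p^Tz=\langle Up,g\rangle$. Writing $\mathcal E$ for error terms of size $\tilde O(d^{39/40})$, we have
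$$\|Up\|^2\ge\frac{B^2}{n\wedge d}+\frac P2-\mathcal E,\qquad p^Tz\le B+\mathcal E,\qquad\|p\|^2\le P+\mathcal E.\tag{14}$$

*Step 4: the remainder.* The vector $h$ need not be small in Euclidean norm, so we must show that $Uh$ cannot cancel $Up$.

The $i$-th entry of $(K-I)p$ is $\sum_{j\ne i}K_{ij}\varphi_j(z_j)$. Its conditional mean is $\tilde O(1)$ by (11). Its summands are bounded by $\tilde O(d^{-1/2+1/40})$, and their variances sum to at most $P\max_{j\ne i}K_{ij}^2=\tilde O(1)$. Lemma 6 gives $\|(K-I)p\|_\infty=\tilde O(1)$. With (10) and $h^Tp\ge0$, we obtain
$$\langle Uh,Up\rangle\ge-\mathcal E,\qquad|h^Tz|\le\mathcal E.\tag{15}$$

Split $h=h'+h''$, where $h'$ retains the $n_0$ largest entries. Then $\|h''\|^2\le\|h\|_1^2/n_0=\tilde O(d^{19/20})$. Items 2 and 3 of Lemma 4 give
$$\|Uh\|^2\ge\tfrac12\|h\|^2-\mathcal E.\tag{16}$$

*Step 5: the angle.* The recombined step is a positive multiple of $v=\sum_ia_iN^i/\sqrt d$. By Lemma 4, $\|v-Ua\|=\tilde O(1)$. Combining (14)–(16) yields
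$$\langle v,g\rangle\le B+\mathcal E,\qquad\|v\|^2\ge\frac{B^2}{n\wedge d}+\frac{P+\|h\|^2}2-\mathcal E.$$
Put $H=1/(n\wedge d)+1/n$. By (13), $\|v\|^2\ge HB^2-\mathcal E$ and $B\le n$. Since $\|p\|^2+\|h\|^2\ge\|a\|^2/2=n/2$, we also have $\|v\|^2\ge n/4-\mathcal E$. With $\alpha=n/d$, it follows that
$$(\cos\theta_n)_+^2\le\frac{(B+\mathcal E)^2}{\|v\|^2\|g\|^2}\le\frac1{Hd}+\tilde O(d^{-1/40})=\frac\alpha{1+\max(1,\alpha)}+\tilde O(d^{-1/40}).$$
One minus the last fraction equals $\exp(-2\alpha\psi(\alpha))$ and is at least $1/(1+L^2)$. Hence $\Delta_n\le\alpha\psi(\alpha)+\tilde O(d^{-1/40})$. Since $\alpha\ge L^{-6}$, the lemma follows. $\square$

### 5.4 Proof of Theorem 4

*Proof.* Use the columns of $V$ as a basis, and write $e=g/\|g\|$ in this basis. The best $d$ offspring consist of one from each pair, with sign $\operatorname{sign}(g_i)$, and they are ranked by $|g_i|$. Let $\omega$ be the vector of expected order statistics, so that $\sum_i\omega_i=d\sqrt{2/\pi}$ and $\|\omega\|^2\le d$.

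Then $\|X_{k+1}\|=\big\|g/\|g\|-Ra/d\big\|$, where $a$ is the corresponding signed permutation of $\omega$. This norm lies between $|1-R\|\omega\|/d|$ and $1+R\|\omega\|/d$, so its logarithm is integrable. Moreover,
$$\|X_{k+1}\|\le\Big|1-\frac{\|g\|}{\sqrt d}\Big|+\frac{\|g-a\|}{\sqrt d}+\Big|1-\frac R{\sqrt d}\Big|.$$
By Lemma 2, the expectation of the right side tends to zero. Each iteration uses $2d$ evaluations, so Jensen's inequality gives $-d\,c_d\ge-\frac12\ln E\|X_{k+1}\|\to\infty$. $\square$
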